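# Learning Time of Bayesian Dynamic Feature Partitioning in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic feature partitioning (DFP) performs online Bayesian regression by sampling blocks of at most $M$ coefficients in parallel. After every data shard it rebuilds the blocks from the sample correlations of its own draws. Draws from different blocks are independent by construction, so every merger is caused by Monte Carlo error. This article asks whether such a rule can learn, and how fast. We consider independent draws and an unrestricted correlation cut-off, with $M$ fixed and the number $p$ of predictors growing. Suppose the predictors form independent clusters in fixed proportions, the largest of size $m\le M$, and let $K=\lfloor M/m\rfloor$. We prove that DFP assembles all clusters after $(\kappa+o(1))\,p^{1+1/K}\log p$ shards, with an explicit constant $\kappa$ and Gumbel fluctuations. For sufficiently large shards, the total variation distance to the full posterior falls from one to zero at this time. The constant does not depend on the shard size, the number of draws or the strength of the correlations. When $m>M$, the clusters are cut into random pieces whose limiting law depends only on which predictor correlations vanish.

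*Key Words:* Cutoff; Data Shards; Multiplicative Coalescent; Parameter Blocking; Pseudo Posterior; Streaming Data.

## 1 Introduction

Regression problems with thousands of predictors often come with data that arrive as a stream of shards. Consider the model
$$y=x'\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\tag{1}$$
with $\beta\in\mathbb R^p$. Joint sampling of $\beta$ is expensive for large $p$. The DFP algorithm of Gutierrez and Guhaniyogi (2020) divides $\beta$ into small blocks and samples each block separately, holding the others at their latest point estimates. Its distinctive step is to choose the next partition by thresholding the sample correlations of these draws. The authors suggest that this step learns the posterior dependence over time. Their theory assumes a fixed partition, and they leave the adaptive case open.

The step is circular. Two coefficients in different blocks are sampled independently, however strong their dependence under the full posterior. Their sample correlation carries no information about whether they belong together. Can the partition nevertheless find the dependence structure, and how many shards does it need?

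We show that it proceeds by trial and error. Monte Carlo noise joins blocks at random. A merger of dependent coefficients is confirmed by the next set of draws and persists, while other mergers dissolve. The number of trials is limited by the common cut-off, which stops falling as soon as one component anywhere becomes too large. Successful mergers make this happen sooner, so learning slows as it advances. We identify the limiting process exactly, and obtain from it the learning curve, the learning time and the time at which the pseudo posterior becomes accurate.

Section 2 specifies the algorithm and assumptions. Section 3 states the results and relates them to earlier work. Section 4 gives examples, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Challenges in Learning a Partition from Pseudo Posterior Draws

### 2.1 The DFP Algorithm

Each shard $(X_t,y_t)$ contains $n$ independent observations from (1), with $x\sim N_p(0,\Sigma)$ and true coefficient $\beta^0$. We take $\sigma$ known and scale it to one. Write
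$$A_t=\sum_{s\le t}X_s'X_s,\qquad b_t=\sum_{s\le t}X_s'y_s.$$
The prior density is proportional to $\exp\{-\sum_j\psi(\beta_j)\}$, and $f_t$ is the full posterior after $t$ shards.

Start with an estimate $\hat\beta_0$ and the partition $\mathcal P_1$ into singletons. At time $t$, let $D_t$ be the block-diagonal part of $A_t$ with respect to $\mathcal P_t$, and put
$$\mu_t=\hat\beta_{t-1}+D_t^{-1}(b_t-A_t\hat\beta_{t-1}).$$
The product over $B\in\mathcal P_t$ of the conditionals $f_t(\beta_B\mid\beta_{-B}=\hat\beta_{t-1,-B})$ is the *pseudo posterior*
$$\pi_t(\beta)\propto\exp\Big\{-\tfrac12(\beta-\mu_t)'D_t(\beta-\mu_t)-\sum_j\psi(\beta_j)\Big\}.\tag{2}$$
The algorithm performs three steps.

1. *Sample:* Take $S$ independent draws from $\pi_t$, with sample correlations $r_{ij}$.
2. *Estimate:* Set $\hat\beta_t$ equal to the mean of the draws.
3. *Partition:* Join $i$ and $j$ when $|r_{ij}|>c$. Find the least $c\in[0,1]$, denoted $c^*$, for which all connected components have at most $M$ coordinates. These components form $\mathcal P_{t+1}$.

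### 2.2 Assumptions

All limits are taken as $p\to\infty$. We use the following conditions.

(A1) The cap $M\ge2$ and the Lipschitz function $\psi$ are fixed. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

(A2) $S/\log p\to\infty$ and $n\ge S\log^7p$.

(A3) $\Sigma=\text{Block-diag}(H,\dots,H)$ consists of $N$ copies of a fixed, non-diagonal, positive definite $d\times d$ matrix $H$.

Condition (A1) covers the flat prior, and the Bayesian Lasso and generalized double Pareto priors with fixed hyperparameters. The simulation design of Gutierrez and Guhaniyogi (2020) has the form (A3).

**Remark** Steps 1–3 differ from the original implementation in three ways. First, independent draws replace the Gibbs sampler that it runs inside a block under shrinkage priors. Second, it is written with $r_{ij}>c$. We use absolute values because the nonzero limiting posterior correlations in its Toeplitz design are negative. Third, it searches the grid $c=0.01,\dots,0.99$. That grid resolves the Monte Carlo noise when $S=500$. Under (A2) the noise falls below any fixed grid and no merger would occur, so we allow all cut-offs.

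## 3 Learning Time of the Dynamic Feature Partition

### 3.1 Notations and Main Results

The first result needs no structure on the design. It shows that any given dependence is likely to remain unexamined for many more than $p$ shards.

**Theorem 3.1** *Assume (A1) and (A2). There is a constant $C$ such that, for all $i\ne j$ and $t\le p^3$,*
$$P(i\text{ and }j\text{ share a block of }\mathcal P_s\text{ for some }s\le t)\le C\,t\,p^{-1-1/M}\log^5p.$$

Now assume (A3). The *graph of $\Sigma$* joins $i\neq j$ when $\Sigma_{ij}\ne0$, and its connected components are the *clusters*. Let $m$ be the largest cluster size and $m_0$ the smallest cluster size exceeding one. A *copy* is one of the $N$ sets of $d$ coordinates in (A3). It may contain several clusters.

A *fragment* at time $t$ is a connected component of the graph of $\Sigma$ restricted to a block of $\mathcal P_t$. The *state* of a copy is its partition into fragments. States belong to the finite set $\mathcal X$ of partitions of $\{1,\dots,d\}$ into connected sets of size at most $M$. Let $\nu_t$ be the empirical distribution of the $N$ states. A copy is *complete* when its fragments are its clusters. The *learning time* is
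$$T=\min\{t:\text{every cluster is contained in a block of }\mathcal P_t\}.$$

The limiting object is a continuous-time Markov chain $\xi(u)$ on $\mathcal X$, started from singletons. Two fragments $R,R'$ merge at rate $|R||R'|$ if an edge of the graph of $H$ joins them and $|R|+|R'|\le M$. There are no other transitions.

Suppose $m\le M$ and set $K=\lfloor M/m\rfloor$. Given a law $\nu$ on $\mathcal X$, draw a state from $\nu$ and record the size of the fragment containing a uniformly chosen coordinate. Let $\Xi$ be the sum of $K+1$ independent such sizes, and define
$$w[\nu]=\frac{E\{\Xi^{K-1}1(\Xi>M)\}}{(K+1)!},\qquad v[\nu]=\frac{w[\nu]^{1/K}}{\Gamma(1+1/K)}.\tag{3}$$
Write $v(u)$ for $v[\cdot]$ at the law of $\xi(u)$, and $v_\infty$ for its value at the complete state. Put
$$V(u)=\int_0^uv(s)\,ds,\qquad \kappa=\frac{v_\infty}{m_0-1},\qquad t^*=\kappa\,p^{1+1/K}\log p.$$
Finally, let $\phi(u)=P\{\xi(u)\text{ is incomplete}\}$ and define $u_N$ by $N\phi(u_N)=1$.

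**Theorem 3.2** *Assume (A1)–(A3) and $m\le M$.*

*(i) For fixed $u>0$ and $t=\lfloor V(u)p^{1+1/K}\rfloor$, $\nu_t$ converges in probability to the law of $\xi(u)$.*

*(ii) For every real $s$,*
$$P\big\{T\le p^{1+1/K}\big(V(u_N)+\kappa s\big)\big\}\to\exp(-e^{-s}).$$
*Moreover $V(u_N)\sim\kappa\log p$, so that $T/t^*\to1$ in probability.*

The same time governs the quality of the inference. The next theorem assumes neither consistency of the point estimates nor stability of their recursion.

**Theorem 3.3** *Assume in addition that $p^{1-1/K}\le n\le e^p$ and $\|\hat\beta_0-\beta^0\|\le e^p$. For fixed $a>0$ and $t=\lfloor at^*\rfloor$,*
$$\|\pi_t-f_t\|_{TV}\to\begin{cases}1,&a<1,\\0,&a>1,\end{cases}\qquad\text{in probability}.$$

If a cluster does not fit in a block, one might hope that DFP at least keeps its strongest dependences. In this regime it has no such preference.

**Theorem 3.4** *Assume (A1)–(A3) and $m>M$. Let $t/p^2\to\infty$ with $t\le p^3$. Then, in probability, $\nu_t$ converges to the law of the absorbing state $\xi(\infty)$, and $\|\pi_t-f_t\|_{TV}\to1$. If $H$ has no zero entry, every pair of positions in $\{1,\dots,d\}$ shares a block in the same limiting fraction of copies. This fraction is at most $(M-1)/(m-1)$.*

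### 3.2 Comparison with Other Blocking Frameworks

The closest theory is that of Gutierrez and Guhaniyogi (2020), and of conditional density filtering (Guhaniyogi et al., 2018). Both keep the partition fixed and work with consistent point estimates. Consistency does not by itself give convergence in total variation, since a product law cannot reproduce a nonvanishing correlation between blocks. For the designs (A3), Theorems 3.3 and 3.4 determine whether and when adaptation removes this obstacle.

Turek et al. (2017) choose MCMC blocks by clustering empirical posterior correlations, and Venugopal and Gogate (2013) adapt blocks from samples in graphical models. Their samplers target the true distribution, so correlations between blocks are informative. Mendler-Dünner and Lucchi (2020) analyze randomly redrawn partitions in parallel optimization, where the partitions do not depend on the output. Johnson et al. (2013) study stability and covariance error of parallel Gaussian Gibbs sampling for a given partition, and Pati (2026) studies stability of parallel variational updates. To our knowledge, the feedback between a partition and draws that are independent across it has not been analyzed.

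Several ingredients of the proofs are classical. Hero and Rajaratnam (2011) use unit vectors on a sphere and Poisson approximation to study thresholded sample correlations. The threshold $p^{-1-1/K}$ for a tree with $K$ edges, and the role of isolated vertices in connectivity, go back to Erdős and Rényi (1960). The chain $\xi$ is a finite multiplicative coalescent (Aldous, 1997) with some mergers forbidden.

## 4 Illustrations with Block-Diagonal Designs

### 4.1 Clusters of Equal Size

If all clusters have size $m\le M$, then
$$\kappa=\frac{1}{(m-1)\Gamma(1+1/K)}\left\{\frac{((K+1)m)^{K-1}}{(K+1)!}\right\}^{1/K}.$$
The learning time is a step function of the cap. It has order $p^2\log p$ for $m\le M<2m$, order $p^{3/2}\log p$ for $2m\le M<3m$, and so on. Setting the cap equal to the true cluster size gives the worst exponent.

The original simulations have $m=50$ and $M=100$, which gives $K=2$ and $\kappa=10/(49\sqrt\pi)$. At their dimension $p=5000$ the formula gives $t^*\approx3.5\times10^5$, whereas 500 shards are processed. This figure only indicates scale, because those simulation sizes are far from the asymptotic regime. It also concerns the joint posterior and does not conflict with the good predictive performance reported there.

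### 4.2 Clusters of Unequal Size

If all clusters are pairs, the exponent of $p$ is $1+1/\lfloor M/2\rfloor$. Now place a fixed fraction $\alpha\in(0,1)$ of the coordinates in clusters of size $m$, where $M/2<m\le M-2$. Then $t^*=(\alpha^2/2)p^2\log p$. An arbitrarily small fraction of large clusters therefore changes the exponent for all the unrelated pairs.

### 4.3 Clusters Exceeding the Cap

Let $M=2$ and let $H$ be a $3\times3$ matrix without zero entries. Each pair ends up together in one third of the copies. Even a pair with posterior correlation $0.99$ remains separated in the other two thirds, throughout the range of times in Theorem 3.4.

## 5 Conclusion and Future Work

The dynamic partition learns clusters that fit under its cap, through a random search driven by Monte Carlo error. Within (A2), larger shards and more draws do not shorten the search. The delay is algorithmic. By (4) below, thresholding $A_1/n$ at $\log p/\sqrt n$ identifies every cluster from the first shard, in the spirit of Devijver and Gallopin (2018). DFP already stores this matrix.

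The analysis keeps $M$ and $H$ fixed. It does not cover growing blocks, correlations as small as the Monte Carlo noise, autocorrelated draws, or the Horseshoe prior. Correlations near the noise level are of particular interest, since fragments can then split as well as merge.

---

# Supplementary Material

## Convergence Behavior of the Dynamic Partition

We first compare the draws with Gaussian draws and study the graph formed by their Monte Carlo errors. Next we show that the copies behave like independent versions of $\xi$ run on a common random clock. We then compute the speed of this clock and deduce the theorems.

## Notation and Framework

Positive constants $C$ and $\delta$ may change from line to line. A quantity is *negligible*, written $O(p^{-\infty})$, if it is $O(p^{-a})$ for every $a$. Estimates are uniform in $t\le p^3$ and in the past of the algorithm.

By Bernstein's inequality, outside an event of negligible probability,
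$$\max_{i,j}\Big|\frac{A_{t,ij}}{nt}-\Sigma_{ij}\Big|\le\epsilon_t:=\frac{\log p}{\sqrt{nt}}\qquad\text{for all }t\le p^3.\tag{4}$$
In statements about partitions we condition on data satisfying (4). Let $P_t$ and $E_t$ refer to the draws at time $t$, given the data and all earlier draws.

Replacing each draw by $z=\sqrt{nt}(\beta-\mu_t)$ leaves the $r_{ij}$ unchanged. Let $P_t^\circ$ be the reference law under which $z_B\sim N(0,(\Sigma_{BB})^{-1})$, independently over blocks and draws.

**Lemma 0.1** *Suppose an event $\mathcal A$ depends on the draws in at most $k$ blocks, and $\theta:=\sqrt{kS/(nt)}\,\log^3p\le1$. Then*
$$e^{-\theta}P_t^\circ(\mathcal A)-O(p^{-\infty})\le P_t(\mathcal A)\le e^{\theta}P_t^\circ(\mathcal A)+O(p^{-\infty}).$$

**Proof** By (2), (4) and the Lipschitz property of $\psi$, the likelihood ratio of one draw in one block is $e^g/E^\circ e^g$, where
$$E^\circ g=0,\qquad |g(z)|\le C\epsilon_t(1+\|z\|^2).$$
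This holds whatever the value of $\mu_t$. Jensen's inequality and $e^x\le1+x+x^2e^{|x|}$ give $0\le\log E^\circ e^{ag}\le Ca^2\epsilon_t^2$ when $|a|\epsilon_t$ is small.

Take $a=\log^2p/\theta$, so that $a\epsilon_t=(kS)^{-1/2}\to0$. The likelihood ratio $L$ of all draws in the given blocks then satisfies $E^\circ L^{\pm a}\le C$. Markov's inequality gives $P_t^\circ(|\log L|>\theta)\le Ce^{-\log^2p}$. Since $E^\circ L^2\le C$, the same event is negligible under $P_t$ by the Cauchy–Schwarz inequality. The claim follows. ∎

Put $t_0=\lceil p^{1+1/(2M)}\rceil$. By (A2), the lemma applies with $\theta=o(1)$ for bounded $k$ and every $t$. It applies with $\theta\le p^{-1/(4M)}$ for $k=p$ and $t\ge t_0$.

Let $\rho_{ij}$ be the population correlations under $P_t^\circ$. By (A1) there is a fixed $\eta>0$ with $|\rho_{ij}|\le1-2\eta$ for $i\ne j$. Under (A3) only finitely many values occur, and we also require $|\rho_{ij}|\ge2\eta$ whenever $\rho_{ij}\ne0$. The event
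$$\mathcal E=\{\max_{i,j}|r_{ij}-\rho_{ij}|\le\eta/2\}$$
fails with $P_t^\circ$-probability at most $Cp^2e^{-S/C}$, which is negligible.

## 0.1 The graph of Monte Carlo errors

In this subsection the *cells* are either the blocks or, under (A3), the fragments. Center and normalize the $S$ draws of coordinate $i$ to obtain a unit vector $\omega_i\in\mathbb R^{S-1}$, so that $r_{ij}=\omega_i'\omega_j$. Under $P_t^\circ$ the cells are independent. The law of the vectors in any one cell is invariant under a common orthogonal transformation.

Let $q(c)$ be the probability that a coordinate of a uniform unit vector in $\mathbb R^{S-1}$ exceeds $c$ in absolute value. A *link* is a pair $\{i,j\}$ of coordinates in different cells. It is *open at level* $\ell$ if $|r_{ij}|>q^{-1}(\ell)$. A set of links is open if all its members are. A *$k$-tree* is a set of $k$ links forming a tree on $k+1$ cells. Exposing cells one at a time shows that
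$$P_t^\circ(\text{a given forest of }k\text{ links is open at level }\ell)=\ell^k.\tag{5}$$
Write $\ell_k=p^{-1-1/k}\log^5p$.

**Lemma 0.2** *Let $1\le k\le M$ and $p^{-3}\le\ell\le\ell_M$, and let $\mathcal T$ be a family of $k$-trees. Under $P_t^\circ$ the following hold.*

*(i) A connected set of links on $k+1$ cells that is not a tree is open at level $\ell$ with probability $O(\ell^kp^{-\delta})$.*

*(ii) With $\lambda=|\mathcal T|\ell^k$, the probability that no member of $\mathcal T$ is open at level $\ell$ is $e^{-\lambda}+O(\lambda p^{-\delta})$.*

*(iii) If $|\mathcal T|\ge\varepsilon p^{k+1}$ for a fixed $\varepsilon>0$, some member is open at level $\ell_k$ except with negligible probability. When the cells are blocks, this also holds under $P_t$.*

**Proof** (i) Let $c=q^{-1}(\ell)$. A coordinate of a uniform unit vector in $\mathbb R^j$ has moment generating function at most $e^{s^2/(2j)}$. Hence $(S-1)c^2\le2\log(2/\ell)$, and $c\to0$. For $j=S-1$ its density is $(1-x^2)^{(S-4)/2}$ times a constant of order $\sqrt S$. Integrating over $[c,c+S^{-1/2}]$ gives the matching bound, so
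$$Sc^2\sim2\log(1/\ell).\tag{6}$$

Order the cells so that each after the first has a link to an earlier one. Some cell has two distinct such links $\{a,i\}$ and $\{b,j\}$, with $a,b$ in that cell. On $\mathcal E$ we have $|r_{ab}r_{ij}|\le1-\eta$, where $r_{aa}=1$. Rotate the cell by an independent Haar orthogonal matrix $O$. This changes neither the joint law nor the last inequality.

If both links are then open, $\operatorname{tr}(OW)>2c$ for one of the four matrices $W=\pm\omega_a\omega_i'\pm\omega_b\omega_j'$. These have rank at most two, and $\|W\|_F^2\le4-2\eta$ when the inequality holds. Given $W$, the trace is distributed as $s_1O_{11}+s_2O_{22}$, where $s_1,s_2$ are the singular values of $W$. Given the first column of $O$, the second is a uniform unit vector in dimension $S-2$. The moment generating function of the trace is therefore at most $\exp\{s^2\|W\|_F^2/(2(S-2))\}$.

By Chernoff's bound and (6), given the earlier cells, the probability that both links are open and the inequality holds is at most
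$$4\exp\{-(S-2)c^2/(2-\eta)\}=\ell^{2/(2-\eta)+o(1)}\le\ell p^{-\delta}.$$
Each of the other $k-1$ cells after the first contributes a conditional factor at most $\ell$. Adding $P_t^\circ(\mathcal E^c)$ proves (i).

(ii) Call two trees neighbors if they share a cell. The event that a tree is open is independent of the collection of these events for its non-neighbors. In this situation, Theorem 1 of Arratia et al. (1989) bounds the error in (ii) by $\Delta_1+\Delta_2$. Here $\Delta_1$ sums the products of the probabilities over ordered pairs of neighbors, including equal pairs. The quantity $\Delta_2$ sums the joint probabilities over ordered pairs of distinct neighbors.

A tree has $O(p^j)$ neighbors that use $j$ new cells. Thus $\Delta_1\le C\lambda(p\ell)^k$. The joint probability is at most $\ell^{k+j}$ for $j\ge1$ by (5), and is $O(\ell^kp^{-\delta})$ for $j=0$ by (i). Since $p\ell\le p^{-\delta}$, we obtain $\Delta_1+\Delta_2=O(\lambda p^{-\delta})$.

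(iii) We successively choose $\lceil\log p\rceil$ disjoint batches of $\lfloor p/\log^2p\rfloor$ cells. Removing $o(p)$ cells destroys $o(p^{k+1})$ trees. By averaging over a random batch of the remaining cells, each batch can be chosen to contain at least $C^{-1}(p/\log^2p)^{k+1}$ members of $\mathcal T$.

At level $\ell_k$, the number of open members in a batch has mean $\lambda\ge C^{-1}(\log p)^{3k-2}\ge C^{-1}\log p$. Its variance is at most $\lambda+\Delta_2\le C\lambda$. By Chebyshev's inequality it vanishes with probability at most $C/\log p$. The batches are independent, so all of them fail with negligible probability.

Under $P_t$ the blocks are still independent. Lemma 0.1, applied to single trees and to pairs of neighbors, gives mean at least $\lambda/2$ and variance at most $C\lambda$. The same argument applies. ∎

**Proof of Theorem 3.1** Take the blocks as cells. Apply Lemma 0.2(iii) to the stars that join one coordinate to $M$ others, with all $M+1$ coordinates in different blocks. An open star gives an oversized component. Hence $c^*>q^{-1}(\ell_M)$ except with negligible probability.

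On that event, suppose $i,j$ lie in different blocks of $\mathcal P_t$ and in one block of $\mathcal P_{t+1}$. Their cells are then connected by a path of $k\le M-1$ links open at level $\ell_M$. There are $O(p^{k-1})$ possible paths of length $k$. By (5) and Lemma 0.1, the probability is at most
$$C\sum_{k=1}^{M-1}p^{k-1}\ell_M^k+O(p^{-\infty})\le C\ell_M.$$
Summing over time completes the proof. ∎

## 0.2 The transition kernel of the fragments

From now on assume (A3), and take the fragments as cells. Let $\Lambda$ be the largest level at which joining fragments along open links produces no component with more than $M$ coordinates.

The inverse of an irreducible positive definite matrix is irreducible. On $\mathcal E$, the components at cut-off $\eta$ are therefore exactly the fragments. Consequently $c^*\le\eta$, and $\mathcal P_{t+1}$ is obtained by joining fragments along the links open at level $\Lambda$. Lemma 0.1 now shows that, except with negligible probability,
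$$\text{no fragment splits between times }t_0\text{ and }p^3.\tag{7}$$

Define $h_t=E_t^\circ\Lambda$, which is determined by the fragments at time $t$. With probability at least $1/2$ no link is open at level $p^{-2}$. Every open $M$-tree gives an oversized component. Together with Lemma 0.2(iii), these facts give
$$\tfrac12p^{-2}\le h_t\le2\ell_M.\tag{8}$$

Fix $k$ distinct copies, with $k$ not depending on $p$. Let $Z_t\in\mathcal X^k$ be their states, and let $G$ be the generator of $k$ independent versions of $\xi$. Write $\zeta'\succeq\zeta$ if $\zeta'$ is a coarsening of $\zeta$, allowing equality.

**Lemma 0.3** *For $t\ge t_0$ and every $F:\mathcal X^k\to[0,1]$,*
$$E_tF(Z_{t+1})=e^{h_tG}F(Z_t)+O(h_tp^{-\delta})\max_{\zeta\succeq Z_t}F(\zeta)+O(p^{-\infty}).$$

**Proof** Work first under $P_t^\circ$. Let $\mathcal J$ be the union of the $k$ copies. Define $\Lambda'$ like $\Lambda$, using only the fragments outside $\mathcal J$. Then $\Lambda\le\Lambda'$, and $\Lambda'$ is independent of the vectors in $\mathcal J$. By Lemma 0.2(iii), $\Lambda'\le\ell_M$ except with negligible probability.

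Condition on the vectors outside $\mathcal J$, with $\Lambda'\le\ell_M$, and let "open" refer to level $\Lambda'$. Call a link *inner* if both ends lie in $\mathcal J$, and *outer* if exactly one does. Each such link is open with probability $\Lambda'$. If none is open then $\Lambda=\Lambda'$, and this has probability $1-O(p\ell_M)$. Hence
$$E_t^\circ\Lambda'=h_t\{1+O(p^{-\delta})\}.\tag{9}$$

Call the outcome *exceptional* if one of the following occurs:

- two inner links are open;
- an inner link and an outer link are open;
- two open outer links lead from different fragments of $\mathcal J$ to the same component of the graph outside $\mathcal J$.

The outside components have at most $M$ coordinates. Each of the last two cases therefore involves $O(p)$ pairs of links, and each pair is open with probability $(\Lambda')^2$. The first case has probability $O(\Lambda'p^{-\delta})$ if $\Lambda'\ge p^{-3}$, by (5) and Lemma 0.2(i). Otherwise it has probability $O(p^{-3})$. By (8) and (9), exceptional outcomes have total probability $O(h_tp^{-\delta})$.

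Suppose $\mathcal E$ holds and the outcome is not exceptional. If no inner link is open, no two fragments of $\mathcal J$ are connected, and $Z_{t+1}=Z_t$. Otherwise one inner link, between fragments $R$ and $R'$, is the only open link touching $\mathcal J$. If $|R|+|R'|>M$, they are not joined. If $|R|+|R'|\le M$, then $\Lambda=\Lambda'$ and $R\cup R'$ becomes a block. This block is a single fragment exactly when an edge of the graph of $\Sigma$ joins $R$ to $R'$.

There are $|R||R'|$ links between $R$ and $R'$. Thus, for every strict coarsening $\zeta$ of $Z_t$,
$$P_t^\circ(Z_{t+1}=\zeta)=h_tG(Z_t,\zeta)+O(h_tp^{-\delta}).$$
States that are not coarsenings have negligible probability. Lemma 0.1, applied to all blocks, transfers both statements to $P_t$. Finally,
$$e^{hG}F(\zeta)=F(\zeta)+hGF(\zeta)+O(h^2)\max_{\zeta'\succeq\zeta}F(\zeta'),$$
and $h_t\le p^{-\delta}$. ∎

Define the clock and its inverse by
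$$U_t=\sum_{s=t_0}^{t-1}h_s,\qquad\tau(u)=\min\{t\ge t_0:U_{t+1}>u\}.$$
The value $U_{t+1}$ is known before the draws at time $t$, so $\tau(u)$ is a stopping time. For $u\le\log^2p$, (8) gives $\tau(u)<p^3$ and $0\le u-U_{\tau(u)}\le2\ell_M$. Let $\mathbf 0$ denote the state in which all fragments are singletons.

**Lemma 0.4** *The following hold uniformly for $0\le u\le\log^2p$.*

*(i) For $F:\mathcal X^k\to[0,1]$, we have $EF(Z_{\tau(u)})=e^{uG}F(\mathbf 0)+O(p^{-\delta})$.*

*(ii) If $m\le M$, all $k$ copies are incomplete at time $\tau(u)$ with probability $\phi(u)^k\{1+O(p^{-\delta})\}+O(p^{-\infty})$.*

*(iii) With probability tending to one, $|\nu_t(\zeta)-P\{\xi(s)=\zeta\}|\le p^{-\delta}$ at $s=U_t$, for all $\zeta\in\mathcal X$ and all $t_0\le t\le\tau(\log^2p)$.*

**Proof** Theorem 3.1 gives $P(Z_{t_0}\ne\mathbf 0)=O(p^{-\delta})$. For $t_0\le t\le\tau(u)$, set $Y_t=e^{(u-U_t)G}F(Z_t)$.

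(i) For $t<\tau(u)$, apply Lemma 0.3 to the function $\tilde F=e^{(u-U_{t+1})G}F$. This gives $|E_tY_{t+1}-Y_t|\le Ch_tp^{-\delta}+O(p^{-\infty})$. Sum up to $\tau(u)$, and use $Y_{\tau(u)}=F(Z_{\tau(u)})+O(\ell_M)$. The factor $\log^2p$ is absorbed by decreasing $\delta$.

(ii) Construct $\xi$ by giving every pair of coordinates a Poisson clock of rate one. When a clock rings, merge the fragments containing the pair if an edge of the graph of $H$ joins them. The cap is inactive when $m\le M$, so this construction preserves the order $\succeq$ between any two starting states.

Let $F$ be the indicator that all $k$ copies are incomplete. Then $\tilde F$ is nonincreasing under coarsening, and
$$\max_{\zeta\succeq Z_t}\tilde F(\zeta)=\tilde F(Z_t)\le e^{Ch_t}Y_t.$$
Lemma 0.3 now gives the relative bound $|E_tY_{t+1}-Y_t|\le Ch_tp^{-\delta}Y_t+O(p^{-\infty})$.

Divide $Y_t$ by the predictable products $\prod_{s=t_0}^{t-1}(1\pm Ch_sp^{-\delta})$. Up to negligible errors, this yields a supermartingale and a submartingale. Both products are $1+O(p^{-\delta}\log^2p)$. After decreasing $\delta$, optional stopping gives
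$$EY_{\tau(u)}=\{1+O(p^{-\delta})\}EY_{t_0}+O(p^{-\infty}).$$
By monotonicity $Y_{t_0}\le\phi(u)^k$, with equality when $Z_{t_0}=\mathbf 0$. Also $Y_{\tau(u)}=F(Z_{\tau(u)})\{1+O(\ell_M)\}$. This proves (ii).

(iii) Let $\mathcal U\subset\mathcal X$ be closed under coarsening. By (i) with $k=1,2$, the variable $\nu_{\tau(u)}(\mathcal U)$ has mean $P\{\xi(u)\in\mathcal U\}+O(p^{-\delta})$ and variance $O(p^{-\delta})$. Apply Chebyshev's inequality with tolerance $p^{-\delta/4}$ on a grid of spacing about $p^{-\delta/4}$ in $[0,\log^2p]$. The total failure probability is $O(p^{-\delta/4}\log^2p)$.

By (7), $\nu_t(\mathcal U)$ is nondecreasing in $t$. The function $P\{\xi(u)\in\mathcal U\}$ is Lipschitz in $u$, and $t=\tau(U_t)$. The estimate therefore extends between grid points. Each set $\{\zeta\}$ is a difference of two nested sets closed under coarsening, which proves (iii). ∎

## 0.3 The speed of the clock

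**Lemma 0.5** *If $m\le M$, then*
$$\sup_{0\le u\le\log^2p}\big|\tau(u)/p^{1+1/K}-V(u)\big|\to0\quad\text{in probability}.$$

**Proof** A component with more than $M$ coordinates contains at least $K+1$ fragments, and hence a $K$-tree. By (5), $P_t^\circ(\Lambda<\ell)\le Cp^{K+1}\ell^K$. For every partition, therefore,
$$h_t\ge C^{-1}p^{-1-1/K}.\tag{10}$$

Let $\mathcal T$ consist of the $K$-trees whose fragments have total size greater than $M$. By the weighted form of Cayley's formula, fragments of sizes $a_0,\dots,a_K$ support $(\prod_ia_i)(\sum_ia_i)^{K-1}$ such trees when $\sum_i a_i>M$. The same fragments arise from $(K+1)!\prod_ia_i$ ordered tuples of $K+1$ coordinates. Only $O(p^K)$ tuples repeat a fragment. By (3),
$$|\mathcal T|=p^{K+1}w[\nu_t]+O(p^K).$$

Take $\ell=sp^{-1-1/K}$ with $p^{-1}\le s\le\log^5p$. The probability of an open $(K+1)$-tree is at most $Cp^{K+2}\ell^{K+1}=O(p^{-\delta})$. When there is none, $\Lambda<\ell$ holds exactly when a member of $\mathcal T$ is open. Lemma 0.2(ii) gives
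$$P_t^\circ(\Lambda\ge sp^{-1-1/K})=\exp(-w[\nu_t]s^K)+O(p^{-\delta}).$$
If $w[\nu_t]$ is bounded below by a fixed positive constant, the range $s>\log^5p$ contributes negligibly to $h_t$, by Lemma 0.2(iii). Since $\int_0^\infty e^{-ws^K}ds=\Gamma(1+1/K)w^{-1/K}$, integration gives
$$1/h_t=p^{1+1/K}\{v[\nu_t]+O(p^{-\delta})\}.\tag{11}$$

The function $v(u)$ is continuous and nondecreasing, with limit $v_\infty$. It is positive for $u>0$, because $\xi(u)$ is complete with positive probability and $(K+1)m>M$. Fix $\varepsilon>0$ and write
$$\tau(u)-t_0=\sum_{t=t_0}^{\tau(u)-1}h_t\cdot\frac1{h_t}.$$
By (10), the terms with $U_t<\varepsilon$ contribute at most $C\varepsilon p^{1+1/K}+1$. For the remaining terms, Lemma 0.4(iii) and (11) give $1/h_t=p^{1+1/K}\{v(U_t)+O(p^{-\delta})\}$. These errors total $o(p^{1+1/K})$, since $u\le\log^2p$.

What remains is a Riemann sum of a bounded monotone function, with mesh at most $2\ell_M$. It equals $p^{1+1/K}\{V(u)+O(\varepsilon)+o(1)\}$, uniformly in $u$. Finally $t_0=o(p^{1+1/K})$ and $\varepsilon$ is arbitrary. ∎

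## 0.4 Main convergence results

**Proof of Theorem 3.2** The function $V$ is strictly increasing. At $t=\lfloor V(u)p^{1+1/K}\rfloor$, Lemma 0.5 therefore gives $U_t\to u$ in probability. Part (i) follows from Lemma 0.4(iii).

For (ii), we first find the tail of $\phi$. In an incomplete state, choose a cluster with more than one fragment. The pairs of its coordinates whose clocks would cause a merger form a connected graph on that cluster. Thus the total jump rate is at least $m_0-1$.

Equality holds in a reachable state. To obtain one, complete every cluster except one of size $m_0$, and split that cluster into a leaf of a spanning tree and the rest.

Conditioning on the sequence of jumps expresses the absorption time as a finite mixture of sums of independent exponential variables. The smallest rate that occurs is $m_0-1$. Hence, for some $C_0>0$ and integer $j\ge0$,
$$\phi(u)\sim C_0u^je^{-(m_0-1)u}\qquad(u\to\infty).$$
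Put $u_N(s)=u_N+s/(m_0-1)$. It follows that $u_N\sim\log p/(m_0-1)$ and $N\phi(u_N(s))\to e^{-s}$.

By Lemma 0.4(ii), the $k$th factorial moment of the number of incomplete copies at time $\tau(u_N(s))$ tends to $e^{-ks}$. That number therefore converges in law to a Poisson variable with mean $e^{-s}$. Theorem 3.1 gives $P(T\le t_0)\to0$, so (7) yields
$$P\{T\le\tau(u_N(s))\}\to\exp(-e^{-s}).$$
Since $v(u)\to v_\infty$, Lemma 0.5 gives $\tau(u_N(s))/p^{1+1/K}=V(u_N)+\kappa s+o_P(1)$. The Gumbel distribution function is continuous, so the stated limit follows. Lastly, $V(u_N)\sim v_\infty u_N\sim\kappa\log p$. ∎

**Proof of Theorem 3.3** At the times considered, $p^2/(nt)\le C/\log p\to0$. Let $\bar\beta_t=A_t^{-1}b_t$ and $g_t=N(\bar\beta_t,(nt\Sigma)^{-1})$.

*Gaussian approximation.* Consider a law of the form (2), with matrix $D$ and center $\mu$. Its total variation distance from $g_t$ tends to zero if
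$$\|D/(nt)-\Sigma\|_F\to0\quad\text{and}\quad nt\|\mu-\bar\beta_t\|^2\to0.\tag{12}$$
Indeed, (12) makes the Kullback–Leibler divergence between $N(\mu,D^{-1})$ and $g_t$ tend to zero.

To handle the prior, recall that an $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\log Ee^{F-EF}\le L^2/2$ (Boucheron et al., 2013, Theorem 5.5). The function $\Psi=\sum_j\psi(\beta_j)$ is $C\sqrt p$-Lipschitz. The divergence of $N(\mu,D^{-1})$ from its tilt by $e^{-\Psi}$ is thus
$$\log Ee^{-(\Psi-E\Psi)}\le Cp\|D^{-1}\|\le Cp/(nt).$$
Pinsker's inequality proves the claim. Since $E\|A_t/(nt)-\Sigma\|_F^2\le Cp^2/(nt)$, we conclude that $\|f_t-g_t\|_{TV}\to0$ in probability.

*The case $a<1$.* For every fixed $s$, we have $t_0\le t\le\tau(u_N(s))$ with probability tending to one. By (7) and the Poisson limit above, the number of incomplete copies at time $t$ tends to infinity in probability.

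Each incomplete copy contains coordinates $i,j$ in different blocks with $(\Sigma^{-1})_{ij}\ne0$, because $\Sigma^{-1}$ is irreducible on each cluster. A block meets at most $M$ copies. For any fixed $r$, we can therefore select $r$ such pairs from different copies, using $2r$ distinct blocks.

Under $\pi_t$ these $2r$ coordinates are independent. Under $g_t$ the pairs are independent, and each has a correlation $\rho$ from a fixed finite set of nonzero values. Both members of a pair exceed their means with probability $1/4+\arcsin(\rho)/(2\pi)$. Comparing this with the two marginal probabilities shows that the pair is at total variation distance at least $|\arcsin\rho|/(6\pi)$ from every product law.

Its Hellinger affinity with every product law is consequently at most $1-C^{-1}$. Affinities multiply over independent pairs, so $\|\pi_t-g_t\|_{TV}\ge1-(1-C^{-1})^r$. Let $r\to\infty$.

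*The case $a>1$.* Put $t_1=\lceil(1+a)t^*/2\rceil$. By Theorem 3.2 and (7), with probability tending to one every cluster lies in a block at all times $s\in[t_1,t]$. At those times $D_s-ns\Sigma$ is the block-diagonal part of $A_s-ns\Sigma$. Taking this part increases neither the Frobenius norm nor the operator norm. In particular, the first condition in (12) holds for $D_t$.

It remains to control the center. Except with negligible probability, for all $s\le t$,
$$\Big\|\frac{A_s}{ns}-\Sigma\Big\|\le C\Big(\sqrt{\frac p{ns}}+\frac p{ns}\Big),\qquad\|b_s-A_s\beta^0\|\le C\sqrt{pns},\qquad\|\hat\beta_s-\mu_s\|\le\sqrt{\frac p{ns}}.$$
The first is the Gaussian sample covariance bound, which fails with probability at most $2e^{-p}$ for each $s$ (Vershynin, 2018, Theorem 4.6.1). For the second, given the vector $\boldsymbol\epsilon$ of the $ns$ regression errors, $b_s-A_s\beta^0$ is $N(0,\|\boldsymbol\epsilon\|^2\Sigma)$, and chi-squared tail bounds apply. For the third, each coordinate of the mean of the standardized draws is centered Gaussian with variance $O(1/S)$ under $P_s^\circ$. It exceeds one in absolute value with negligible probability, and Lemma 0.1 applies with $k=1$.

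Let $e_s=\|\hat\beta_s-\beta^0\|$ and $J_s=I-D_s^{-1}A_s$. By (4), $\|D_s^{-1}\|\le C/(ns)$. The identity $\mu_s-\beta^0=J_s(\hat\beta_{s-1}-\beta^0)+D_s^{-1}(b_s-A_s\beta^0)$ gives
$$e_s\le\|J_s\|e_{s-1}+C\sqrt{p/(ns)}.$$
For every partition $\|J_s\|\le C(1+p/s)$. Thus the error may grow exponentially before the clusters are found, but
$$\log(1+e_{t_1})\le p+1+\sum_{s\le t_1}\log\{C(1+p/s)\}\le Ct^*.$$
For $t_1\le s\le t$ we instead have $\|J_s\|\le C\sqrt{p/(ns)}\le p^{-1/2}$. Hence
$$e_{t-1}\le p^{-(t-1-t_1)/2}e^{Ct^*}+C\sqrt{p/(nt)}\le C\sqrt{p/(nt)}.$$
The last step holds because the first term is eventually below $e^{-t^*}$, while $n\le e^p$ and $t^*/p\to\infty$.

We also have $\|\bar\beta_t-\beta^0\|\le C\sqrt{p/(nt)}$ and $\mu_t-\bar\beta_t=J_t(\hat\beta_{t-1}-\bar\beta_t)$. Therefore $nt\|\mu_t-\bar\beta_t\|^2\le Cp^2/(nt)\to0$. Both conditions in (12) hold, and $\|\pi_t-f_t\|_{TV}\to0$ in probability. ∎

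**Proof of Theorem 3.4** By (8), $\tau(u)\le t$ for every fixed $u$ and all large $p$. An absorbing state of $\xi$ has no strict coarsening in $\mathcal X$. Indeed, such a coarsening would contain two adjacent fragments of total size at most $M$. By (7), a copy in an absorbing state at time $\tau(u)$ remains there until time $t$.

Lemma 0.4(iii) now gives $\nu_t(\zeta)\ge P\{\xi(u)=\zeta\}-o_P(1)$ for every absorbing $\zeta$. As $u\to\infty$, these probabilities converge to the law of $\xi(\infty)$, which has total mass one. This proves the convergence of $\nu_t$.

All $N$ copies are incomplete, and $p^2/(nt)\to0$. The Gaussian approximation and the affinity argument in the preceding proof give $\|\pi_t-f_t\|_{TV}\to1$.

If $H$ has no zero entry, then $d=m$ and the law of $\xi(\infty)$ is invariant under permutations of the coordinates. Two coordinates of a copy then share a block exactly when they share a fragment. Each coordinate has at most $M-1$ companions among the other $m-1$, which gives the final assertion. ∎
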